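# On the error of the annealed Lyapunov exponent in long-range systems: A sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random matrix approach to the largest Lyapunov exponent (LLE) of long-range systems interchanges an average and a logarithm. We determine how large the resulting error can be. Consider independent symmetric perturbations with zero mean, mean square proportional to the identity, and finite third moment. For every such ensemble, of any size, the weak-coupling limit of the ratio between the true LLE and its annealed estimate lies between $3^{1/3}\sqrt\pi/\Gamma(1/6)=0.4592\ldots$ and $1$. Both constants are optimal. A second bound, uniform in the size $N$, proves the predicted scaling laws for the random matrix ensemble of the $\alpha$-XY model. For that ensemble, with the weak-coupling limit taken first, the annealed estimate becomes exact as $N\to\infty$ for all $\alpha$ below a threshold larger than $d/2$. In dimensions $d=1,2$ it stays inexact, and the Lyapunov vector localizes, for all $\alpha$ above a threshold smaller than $d$. The results concern independent random matrices, not the Hamiltonian flow.

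## I. Introduction

Many-particle systems with long-range forces may become less chaotic as they grow. The standard example is the $\alpha$-XY model [1]. It consists of $N$ rotators on a periodic cubic lattice of dimension $d$ (and side at least 3), with Hamiltonian

$$
H=\frac12\sum_iL_i^2+\frac{\epsilon}{2}\sum_{i\ne j}\frac{1-\cos(\theta_i-\theta_j)}{r_{ij}^{\alpha}},\qquad \epsilon=\frac{J}{\sum_{j\neq i}r_{ij}^{-\alpha}},
$$

where $r_{ij}$ is the shortest Euclidean distance between two sites. Simulations at high energy indicate that the LLE decays as $N^{-\kappa}$ when $\alpha<d$ [1,2]. Using a geometric method, Firpo and Ruffo [3] predicted

$$
\kappa=\tfrac13\quad(0\le\alpha\le d/2),\qquad \kappa=\tfrac23(1-\alpha/d)\quad(d/2<\alpha<d).\tag{1}
$$

Anteneodo and Vallejos [4], building on [5,6], reached the same law by replacing the tangent maps with independent random symplectic matrices. They also suggested that it should be typical of perturbations with zero mean. Their calculation exchanges the average with the logarithm, so it produces the *annealed* exponent. By Jensen's inequality this is only an upper bound for the LLE of the random product.

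The true exponent is understood in some special cases. For one degree of freedom it was computed in [7], and rigorous weak-coupling treatments are given in [8]. Drogin [9] recently proved that, at fixed coupling, the annealed value is correct up to $O(1/N)$ when the entries are independent and all have variance $O(1/N)$. Exact results have also appeared for invariant Gaussian matrix white noise [10]. None of these covers the ensemble of [4], even at $\alpha=0$, since half of its variance sits on the diagonal.

Our purpose is to find how far the estimate of [4] can be improved. For all ensembles with the two averaging properties used there, we show that at weak coupling it is too large by at most a factor $2.177\ldots$, and that one degree of freedom is the worst case. We then prove (1) for the ensemble of [4]. Finally, again at weak coupling, we show that in $d=1,2$ its prefactor changes from exact to inexact inside the long-range regime.

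We borrow several ideas. Subharmonicity of Lyapunov exponents goes back to [11], the Airy transform of the scalar Riccati equation to [7], and the positivity argument of Sec. III C to Askey [12]. Section V is guided by the analogy between Lyapunov vectors and directed polymers [13], and by the martingale and fractional moment methods for polymers [14]. Polymer theorems do not apply directly, because our matrices have entries of both signs.

## II. The largest Lyapunov exponent

The random tangent maps act on $(\delta\theta,\delta L)$ as

$$
R_k=\begin{pmatrix}\mathbb 1&\tau\mathbb 1\\ \epsilon\tau\hat a_k&\mathbb 1+\epsilon\tau^2\hat a_k\end{pmatrix},\qquad 
\lambda_{max}=\lim_{n\to\infty}\frac1{n\tau}\langle\ln\|R_n\cdots R_1\|\rangle .
$$

The $\hat a_k$ are independent copies of a real symmetric $N\times N$ matrix $\hat a$. We call the ensemble *admissible* if

$$
\langle\hat a\rangle=0,\qquad\langle\hat a^2\rangle=\gamma\mathbb 1\ \ (\gamma>0),\qquad\langle\|\hat a\|^3\rangle<\infty .
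$$

The entries of $\hat a$ may be arbitrarily correlated. The estimate obtained in [4] is

$$
\lambda_A=\tfrac12(2\gamma\epsilon^2\tau)^{1/3}.
$$

For the rotators, the matrix that appears in the tangent map is

$$
\hat b=-\sum_{i<j}r_{ij}^{-\alpha}\cos(\theta_i-\theta_j)\,(e_i-e_j)(e_i-e_j)^t ,
$$

where we take the angles independent and uniform. In the *$\alpha$-ensemble* of [4], the entries $a_{ij}$, $i\le j$, are independent and each has the law of $b_{ij}$. This ensemble is admissible with $\gamma=\sum_{j\ne i}r_{ij}^{-2\alpha}$. Its $\lambda_A$ obeys (1), with an extra factor $(\ln N)^{1/3}$ at $\alpha=d/2$.

Set $h=\lambda_A\tau$, $x=\delta\theta$, $p=\delta L/\lambda_A$ and $A=\hat a/\sqrt\gamma$. One step becomes

$$
x'=x+hp,\qquad p'=p+2\sqrt h\,Ax'.\tag{2}
$$

This is a discretization of

$$
dx=p\,dt,\qquad dp=2\,dB\,x,\tag{3}
$$

where $B$ is the matrix Brownian motion with the covariance of $A$. For a function $U$ of $v=(x,p)$, the drift and the rate of quadratic variation are

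$$
\mathcal LU=p\cdot\nabla_xU+2\langle\nabla_p^2U[Ax,Ax]\rangle,\qquad \mathcal V(U)=4\langle(\nabla_pU\cdot Ax)^2\rangle .
$$

We put $y=x+p$ and use the norm $|v|^2=Q=\sum_iQ_i$, with $Q_i=x_i^2+y_i^2$. Direct calculation gives

$$
\mathcal LQ=2Q,\qquad \mathcal L\ln|v|=1-m,\qquad m=4\langle(y\cdot Ax)^2\rangle/Q^2.\tag{4}
$$

We write $\mathbb E$ for the average over any stationary law of the direction $v/|v|$ under (3). The inverse participation ratio $\Pi=\mathbb E\sum_i(Q_i/Q)^2$ measures the localization of the Lyapunov vector. Constants $c,C>0$ may change from line to line and never depend on $N$.

**Theorem 1.** *For every admissible ensemble the limit $\Lambda=\lim_{\epsilon\to0}\lambda_{max}/\lambda_A$ exists, and*

$$
\Lambda_*\le\Lambda\le1,\qquad\Lambda_*=\frac{3^{1/3}\sqrt\pi}{\Gamma(1/6)}=0.4592\ldots
$$

*The lower bound is attained for $N=1$. The upper bound cannot be lowered.*

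**Theorem 2.** *There is an absolute constant $C$ such that the following hold for $h\le1/16$.*

*(a) If the ensemble is admissible and $\langle|Ax|^3\rangle\le M|x|^3$ for all $x$, then*

$$
\tfrac1{10}-CM\sqrt h\le\lambda_{max}/\lambda_A\le1+CM\sqrt h .
$$

*(b) For the $\alpha$-ensemble, with any $\alpha\ge0$, $d$ and $N$,*

$$
\tfrac12-C\sqrt h\le\lambda_{max}/\lambda_A\le1+C\sqrt h .
$$

*(c) If $\hat a$ has the full law of $\hat b$, and $\lambda_A$ is that of the $\alpha$-ensemble, the ratio lies between $\frac1{10}-C\sqrt h$ and $2^{1/3}+C\sqrt h$.*

For $\alpha\le d$ and fixed $J,\tau$, one has $h\to0$ as $N\to\infty$. Thus (b) and (c) prove the law (1) for both random models.

**Theorem 3.** *Let $\Lambda_N$ and $\Pi_N$ refer to the $\alpha$-ensemble.*

*(a) For every $d$ there is $\alpha_->d/2$ such that, for $0\le\alpha<\alpha_-$, one has $\Lambda_N\to1$ and $\Pi_N\to0$ as $N\to\infty$.*

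*(b) For $d=1,2$ there is $\alpha_+<d$ such that, for every $\alpha>\alpha_+$, one has $\sup_N\Lambda_N<1$ and $\inf_N\Pi_N>0$.*

We begin by relating (2) to (3).

**Lemma 1.** *Suppose $\langle A\rangle=0$ and $\langle|Ax|^3\rangle\le M|x|^3$, with $M\ge1$. Let $U$ be a multiple of $\ln|v|$ plus a smooth function of $v/|v|$. For $h\le1/8$,*

$$
|\langle U(v')\rangle-U(v)-h\mathcal LU(v)|\le C_UMh^{3/2},
$$

*where $C_U$ depends only on bounds for $U$ and its first three derivatives on $|v|=1$.*

*Proof.* Take $|v|=1$. The free step leads to $\bar v=(x',p)$ with $|\bar v-v|\le2h$. The kick has size $\xi|x'|$, where $\langle\xi^3\rangle\le8Mh^{3/2}$. It leaves $x'$ unchanged, so $\big|\ln(|v'|/|\bar v|)\big|\le\ln(1+\xi)$. The second-order Taylor remainder of $U$ at $\bar v$ is therefore $O(\xi^3)$, for large $\xi$ as well as small. Average this expansion, and then expand $\bar v$ about $v$. ∎

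**Lemma 2.** *The limit $\Lambda$ exists and equals the top exponent of (3). If the values of $A$ have no common nontrivial invariant subspace, as for the $\alpha$-ensemble, then $\Lambda=\mathbb E\,\mathcal L\ln|v|$ for every stationary law.*

*Proof.* We use two results of Furstenberg and Kifer [15] on i.i.d. invertible matrices with integrable $\ln\|g^{\pm1}\|$. First, the top exponent is the mean logarithmic growth under some stationary law of the direction. Second, there is a deterministic proper subspace $E$ such that, almost surely, a given vector grows at the top rate if it lies outside $E$, and more slowly if it lies in $E$.

Since $A$ is symmetric, $\mathbb R^N$ splits into orthogonal minimal invariant subspaces. Both exponents are maxima over these blocks, so we may assume that there is only one block.

For (3), the Markov property makes $E$ invariant under the flow. Hence it is invariant under $D(x,p)=(p,0)$ and under all the maps $T_A(x,p)=(0,Ax)$. The average of $T_ADT_A$ is $(x,p)\mapsto(0,x)$. It follows that $E=E_0\oplus E_0$ with $E_0$ invariant under $A$, so $E=0$. Every stationary law therefore gives the top exponent of (3).

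For each $h$, choose a stationary law of (2) that gives its top exponent. By Lemma 1, any weak limit $\nu$ as $h\to0$ satisfies $\int\mathcal LU\,d\nu=0$ for smooth functions $U$ of the direction. The semigroup of (3) preserves smoothness, so $\nu$ is stationary. By Lemma 1 again, $\lambda_{max}/\lambda_A\to\int\mathcal L\ln|v|\,d\nu$ along the subsequence, and this limit does not depend on $\nu$. ∎

## III. Imaginary coupling approach

Equation (4) gives $\Lambda\le1$. For the lower bound we make the coupling imaginary. The noise then becomes orthogonal to $x$, which allows a comparison with one degree of freedom.

### A. Rotating the coupling

Let $\Lambda(z)$ be the top exponent of $dx=p\,dt$, $dp=2z\,dB\,x$, for $z\in\mathbb C$. The fundamental matrix $\mathcal T_t(z)$ is entire in $z$ and has determinant one. Hence $\Lambda(z)$ is nonnegative. It is also subharmonic, being the decreasing limit of $2^{-n}\langle\ln\|\mathcal T_{2^n}(z)\|\rangle$.

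Brownian scaling and the symmetry $B\to-B$ give

$$
\Lambda(sz)=|s|^{2/3}\Lambda(z)\qquad(s\in\mathbb R).
$$

For $|z|=1$ we still have $\mathcal LQ=2Q$, so $\Lambda(z)\le|z|^{2/3}$ for all $z$.

In the upper half-plane, the function $\Lambda(z)-2\Lambda(1)\,\mathrm{Re}\,(-iz)^{2/3}$ is subharmonic and $O(|z|^{2/3})$. Its upper limits on the real axis are at most zero. The Phragmén–Lindelöf principle shows that it is nonpositive, and at $z=i$ this reads

$$
\Lambda\ge\tfrac12\Lambda(i).\tag{5}
$$

### B. An Airy test function

Take $z=i$, and regard $\mathbb C^N$ as a real space with scalar product $x\cdot p=\mathrm{Re}\sum_j\bar x_jp_j$. Since $A$ is real symmetric, $x\cdot iAx=0$. Therefore $d(x\cdot p)=|p|^2dt$. If we start from $p=x\neq0$, both $x\cdot p$ and $|x|$ increase. Define

$$
u=\frac{x\cdot p}{|x|^2}>0,\qquad s=w^2=\frac{|p-ux|^2}{|x|^2},\qquad\zeta=u+iw ,
$$

so that $|\zeta|=|p|/|x|$. Itô's formula gives

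$$
d\ln|x|=u\,dt,\qquad du=(s-u^2)\,dt,\qquad ds=(4-4us)\,dt+d\mathcal M,\tag{6}
$$

with $d\mathcal M=4(p-ux)\cdot(i\,dB\,x)/|x|^2$. By Cauchy–Schwarz, $\mathcal V(s)\le16s$. This rate is the only quantity in (6) that depends on the ensemble.

Let $\varphi(k)=\mathrm{Ai}(2^{1/3}k)/\mathrm{Ai}(0)$. On $k\ge0$ this function is positive, decreasing, decays faster than any exponential, and satisfies $\varphi''=2k\varphi$. By the duplication formula,

$$
-\varphi'(0)=6^{1/3}\,\Gamma(2/3)/\Gamma(1/3)=2\Lambda_* .
$$

Its Laplace transform $f(\zeta)=\int_0^\infty e^{-k\zeta}\varphi(k)\,dk$ therefore satisfies

$$
\zeta-\zeta^2f-2f'=2\Lambda_*.\tag{7}
$$

Our test function is the real part of a primitive of $f$:

$$
V(u,s)=\int_0^\infty\big(1-e^{-ku}\cos(k\sqrt s)\big)\,\varphi(k)\,\frac{dk}k .
$$

It is smooth in $(u,s)$, including at $s=0$. Since $2\partial_w^2=4\partial_s+8s\partial_s^2$, the real part of (7) is

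$$
u+(s-u^2)V_u+(4-4us)V_s+8sV_{ss}=2\Lambda_* .
$$

Comparing with (6), the drift of $\ln|x|+V$ equals

$$
2\Lambda_*-\tfrac12\,[16s-\mathcal V(s)]\,V_{ss}.\tag{8}
$$

### C. Concavity

We claim that $V_{ss}\le0$ for $u\ge0$. Differentiating under the integral, for $w>0$,

$$
-V_{ss}=\frac1{4w^4}\int_0^\infty j(kw)\,e^{-ku}g(k)\,dk,
$$

where $j(t)=t\sin t-t^2\cos t$ and $g(k)=\varphi(k)/k$. The Airy equation gives

$$
g''''=\Big(\frac{24}{k^5}+\frac{16}{k^2}+4k\Big)\varphi-\Big(\frac{24}{k^4}+\frac4k\Big)\varphi'>0 .
$$

All derivatives of $g$ vanish at infinity, so $(-1)^ng^{(n)}\ge0$ for $n\le4$. Leibniz's rule then gives $(e^{-ku}g)''''\ge0$.

The Laplace transform of $j$ is $8q/(q^2+1)^3$. Its fourfold primitive $j_4$, taken from $0$, has transform $8/[q(q^2+1)]^3$. Thus $j_4$ is $8$ times the threefold convolution of $1-\cos t$, and $j_4\ge0$.

Now integrate by parts four times. The boundary terms vanish because $j(t)=O(t^4)$ at the origin. We obtain

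$$
-V_{ss}=\frac1{4w^8}\int_0^\infty j_4(kw)\,(e^{-ku}g)''''\,dk\ge0 .
$$

The case $w=0$ follows by continuity.

### D. The sharp constant

The drift (8) is thus at least $2\Lambda_*$. For $u\ge0$, both $f$ and $f'$ are bounded. The martingale part of $V$ has mean zero, since its variance rate is at most $16sV_s^2\le4|f|^2$.

Equation (7) also gives $f=1/\zeta+O(|\zeta|^{-2})$, so $V\le\ln(1+|\zeta|)+C$. Consequently

$$
\langle\ln(|x_t|+|p_t|)\rangle\ge2\Lambda_*t-C .
$$

Hence $\Lambda(i)\ge2\Lambda_*$, and (5) yields $\Lambda\ge\Lambda_*$.

For $N=1$ and real coupling we recall the classical calculation [7,8]. The ratio $u=p/x$ obeys $du=-u^2dt+2\,dB$ on the projective line. Its stationary density is proportional to $\int_0^\infty e^{-k(u-k/2)^2/2-k^3/24}dk$. The exponent is the principal value mean of $u$:

$$
\frac{\int_0^\infty k^{1/2}e^{-k^3/24}dk}{2\int_0^\infty k^{-1/2}e^{-k^3/24}dk}=\Lambda_* .
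$$

The optimality of the upper bound follows from Theorem 3(a), proved below. This completes the proof of Theorem 1.

## IV. Bounds uniform in the system size

By Lemma 1, it suffices to bound $\mathcal LU$ for a function $U=\ln|v|+O(1)$ whose derivatives are controlled independently of $N$. The upper bounds in Theorem 2(a,b) follow from $U=\ln|v|$ and (4).

For the lower bound in (a), put

$$
\chi=\frac{|y|^2-|x|^2}{Q},\qquad\omega=\frac{2x\cdot y}Q .
$$

Then $\chi^2+\omega^2\le1$ and $0\le m\le1-\chi^2$. From $1-\chi=2|x|^2/Q$ and $\mathcal V(Q)=4mQ^2$ we find

$$
\mathcal L\chi=-2\omega+4(1-\chi)(1-m),\qquad\mathcal V(\chi)=4(1-\chi)^2m .
$$

For $U=\ln|v|+\chi^2/20$ this gives

$$
\mathcal LU=(1-m)\Big[1+\tfrac25\chi(1-\chi)\Big]+m\Big[\tfrac15(1-\chi)^2\Big]-\tfrac15\chi\omega .
$$

If $\chi\le0$, both brackets are at least $1/5$. Since $|\chi\omega|\le1/2$, we get $\mathcal LU\ge1/10$.

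If $\chi\ge0$, replace the first bracket by $1$. The resulting expression decreases with $m$. Using $m\le1-\chi^2$ and $(1-\chi)^2(1-\chi^2)\ge1-2\chi$, we get

$$
\mathcal LU\ge\chi^2-\tfrac35\chi+\tfrac15>\tfrac1{10}.
$$

This proves (a). The argument used $\langle|Ax|^2\rangle=|x|^2$ but not the symmetry of $A$.

In the $\alpha$-ensemble, the variances $S_{ij}=\langle A_{ij}^2\rangle$ form the symmetric stochastic matrix

$$
S=\tfrac12(\mathbb 1+P),\qquad P_{ij}=r_{ij}^{-2\alpha}/\gamma\ \ (i\neq j),\qquad P_{ii}=0 .
$$

Independence of the entries gives, for any vector $g$,

$$
\tfrac12\sum_ig_i^2x_i^2\le\langle(g\cdot Ax)^2\rangle\le\tfrac12\sum_ig_i^2x_i^2+\sum_{i\ne j}P_{ij}g_i^2x_j^2.\tag{9}
$$

Since $\gamma\ge2$, we have $P_{ij}\le1/2$, and so $m\le2|x|^2|y|^2/Q^2\le1/2$. Also, $Ax$ is a sum of fixed vectors multiplied by independent cosines, so $\langle|Ax|^4\rangle\le3|x|^4$. Now (4) and Lemma 1 prove (b).

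For (c), the cosines of distinct pairs are uncorrelated, so

$$
\langle\hat b^2\rangle=\sum_{i<j}r_{ij}^{-2\alpha}(e_i-e_j)(e_i-e_j)^t .
$$

This matrix has trace $N\gamma$ and norm at most $2\gamma$. The vector $\hat bx$ is multilinear of degree two in the independent vectors $(\cos\theta_i,\sin\theta_i)$. By Bonami's inequality [16], its $L^4$ norm is at most an absolute constant times its $L^2$ norm, in any Euclidean seminorm. Rescaling with $2\gamma$ in place of $\gamma$ gives $\mathcal LQ\le2Q$, and hence the upper bound.

The map $X\mapsto\langle\hat bX\hat b\rangle$ is self-adjoint on symmetric matrices and preserves positivity. By the trace and norm just found, its spectral radius $\gamma'$ lies in $[\gamma,2\gamma]$. The Perron–Frobenius theorem for cones provides an eigenvector $X\ge0$ for $\gamma'$. In the seminorm $|x|_X^2=x^tXx$ we have $\langle|\hat bx|_X^2\rangle=\gamma'|x|_X^2$. In particular, $\ker X$ is invariant. Applying the proof of (a) on the quotient, with $\gamma'$ in place of $\gamma$, gives the lower bound. This completes the proof of Theorem 2.

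## V. Dependence on the range of the interactions

We now study (3) for the $\alpha$-ensemble. Write $v_i=(x_i,p_i)$. In expressions such as $(Sx^2)_i$ and $(PQ)_i$, the matrix acts on the vector $(x_j^2)$ or $(Q_j)$. For a sum of one-site functions $\Phi=\sum_i\phi_i(v_i)$, we have

$$
\mathcal L\Phi=\sum_i\big[p_i\partial_x\phi_i+2(Sx^2)_i\,\partial_p^2\phi_i\big],
$$

and (9) gives

$$
2\sum_i(x_i\partial_p\phi_i)^2\le\mathcal V(\Phi)\le8\sum_i(Sx^2)_i(\partial_p\phi_i)^2.\tag{10}
$$

The three terms of $Q_i=p_i^2+2x_ip_i+2x_i^2$ are permuted cyclically by $\mathcal L/2$, with one factor $S$ per cycle:

$$
\mathcal L(2x_i^2)=2(2x_ip_i),\qquad\mathcal L(2x_ip_i)=2p_i^2,\qquad\mathcal Lp_i^2=2(2Sx^2)_i .
$$

Let $n$ be a Poisson variable of mean $2t$, and let $K_l^t$ be the mean of $S^{\lfloor(n+l)/3\rfloor}$, for $l=0,1,2$. Starting from $v$, we then have, at each site $z$,

$$
e^{-2t}\langle Q_z(t)\rangle=\sum_iG_{zi}^t(v_i),\qquad G^t=K_0^t\,p^2+2K_1^t\,xp+2K_2^t\,x^2.\tag{11}
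$$

Put $K^t=(K_0^t+K_1^t+K_2^t)/3$, which is the transition matrix of a symmetric random walk. Then

$$
0\le G_{zi}^t(v_i)\le CK_{zi}^tQ_i,\qquad\sum_zG^t_{zi}(v_i)=Q_i.\tag{12}
$$

Nonnegativity follows by taking $v$ supported at the site $i$.

### A. Extended Lyapunov vectors

We shall bound a moment of order $q=1+\eta$ of the martingale $W_t=e^{-2t}Q(t)$, for any initial vector with $Q=1$.

Let $\nu=4^{1/3}<1.6$ and $\tilde Q_i=p_i^2+\nu x_ip_i+\nu^2x_i^2/2$. This form is comparable to $Q_i$, and

$$
\mathcal L\tilde Q_i=\nu\tilde Q_i+2(Px^2)_i,\qquad\mathcal V(\tilde Q_i)\le C\tilde Q_i\,[\tilde Q_i+(PQ)_i].
$$

Fix a sufficiently small absolute constant $\eta\in(0,1)$. Itô's formula and Young's inequality give

$$
\mathcal L\tilde Q_i^q\le1.8\,\tilde Q_i^q+C(PQ)_i^q .
$$

Define $a(t)=e^{-2qt}\sum_i\langle\tilde Q_i^q\rangle$ and $b(t)=e^{-2qt}\sum_i\langle(PQ)_i^q\rangle$. Then $a'\le-a/5+Cb$, so

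$$
\int_0^Ta\le C+C\int_0^Tb.\tag{13}
$$

Next, suppose $Z=\sum_i\phi_i(v_i)$, with quadratic forms $0\le\phi_i\le f_iQ_i$. Then $(\partial_p\phi_i)^2\le4f_i\phi_i$ and $Z\ge\phi_i$. By (10) and Hölder's inequality,

$$
Z^{q-2}\mathcal V(Z)\le C\sum_if_i^qQ_i^\eta(SQ)_i,\qquad\sum_iQ_i^\eta(SQ)_i\le\sum_iQ_i^q.\tag{14}
$$

Apply this to the martingales $s\mapsto e^{-2s}\sum_i(PG^{t-s})_{zi}(v_i(s))$, whose final values are $e^{-2t}(PQ)_z(t)$. Sum over $z$, and set $\beta(t)=\sum_z[(PK^t)_{z0}]^q$. Using translation invariance, and Jensen's inequality for the initial term, we find

$$
b(t)\le C\beta(t)+C\int_0^t\beta(t-s)\,a(s)\,ds .
$$

Combine this with (13), and apply (14) also to $W$. We conclude that there is an absolute $\beta_0>0$ such that

$$
\int_0^T\beta\le\beta_0\quad\Longrightarrow\quad\int_0^Ta\le C\ \text{ and }\ \langle W_T^q\rangle\le C,\tag{15}
$$

with $C$ independent of $T$ and of the initial vector.

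To check the hypothesis, expand $K^t=\sum_jw_j(t)P^j$. The weights $w_j(t)$ sum to one, and

$$
\int_0^\infty w_j\,dt\le\tfrac32\sum_{l\ge j}2^{-l}\binom lj=3 .
$$

Jensen's inequality and dominated convergence give, for each fixed $T$,

$$
\limsup_{N\to\infty}\int_0^T\beta\le3\sum_{j\ge1}\pi_j^\eta,\qquad\pi_j=\limsup_{N\to\infty}\max_z(P^j)_{z0}.\tag{16}
$$

If $\alpha\le d/2$, then $\gamma\to\infty$ and every $\pi_j$ vanishes.

Suppose instead that $\sigma=2\alpha-d\in(0,1]$. In the limit $N\to\infty$, $\gamma$ is comparable to $1/\sigma$, and a jump of $P$ is longer than $R\ge1$ with probability at least $cR^{-\sigma}$. These constants depend only on $d$. Singling out a longest jump gives

$$
(P^j)_{z0}\le j\gamma^{-1}\langle\ell_*^{-2\alpha}\rangle,
$$

where $\ell_*$ is the greatest length among $j-1$ jumps, with $\ell_*=1$ if $j=1$. Choosing $R=j^{1/(2\sigma)}$, we obtain

$$
\pi_j\le C\sigma j\,\big(j^{-1/(2\sigma)}+e^{-c(j-1)/\sqrt j}\big).
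$$

The sum in (16) is therefore $O(\sigma^\eta)$ as $\sigma\to0$. Hence there is $\alpha_->d/2$ such that, for $\alpha<\alpha_-$ and any fixed $T$, (15) applies to all large $N$.

Stop $W$ when it reaches $1/2$. Optional stopping, Hölder's inequality and (15) give

$$
1\le\tfrac12+C\Pr\big(\min_{t\le T}W_t>\tfrac12\big)^{\eta/q}.
$$

This probability is thus at least $c$, for every initial vector. By the strong Markov property,

$$
\Pr\big(\min_{t\le T}W_t\le2^{-k}\big)\le(1-c)^k .
$$

It follows that $\langle\ln W_T\rangle\ge-C$, and so $\Lambda_N\ge1-C/T$.

Starting from a stationary direction and averaging over $[0,T]$, the same estimates give

$$
\Pi_N\le(1-c)^k+C2^{kq}/T .
$$

Letting $N$, then $T$, then $k$ tend to infinity proves Theorem 3(a).

### B. Localized Lyapunov vectors

We shall derive a differential inequality for a Rényi entropy of the averaged profile (11). If $\Lambda_N$ were too close to $1$, this entropy would diverge in finite time. We first need to know that the phases of the individual sites do not concentrate.

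Write $(x_i,p_i)=\rho_i(\cos\vartheta_i,\sin\vartheta_i)$ and $F=\sum_i\rho_i^{3/2}$. Define a probability measure on angles modulo $\pi$ by

$$
\mu(\mathcal I)=\mathbb E\Big[F^{-1}\sum_{i:\,\vartheta_i\in\mathcal I}\rho_i^{3/2}\Big].
$$

**Lemma 3.** *Uniformly in $N$, $\alpha$, and $u$ in a bounded set,*

$$
\int|\cos\vartheta\,(\sin\vartheta+u\cos\vartheta)|^{-1/2}\,d\mu\le C .
$$

*Proof.* Let $\Phi=\sum_i\rho_i^{3/2}\psi(\vartheta_i)$, where $\psi$ is smooth, $\pi$-periodic, and satisfies $|\psi|+|\psi'\cos\vartheta|\le C$. Each summand is $C^1$, with second $p$-derivative $O(|p|^{-1/2})$. Itô's formula therefore applies, by mollification and the occupation time formula.

Put $I=\sum_i(Sx^2)_i\,\rho_i^{-1/2}$. Differentiation and (10) give

$$
\mathcal L\Phi=\sum_i\Big[-\rho_i^{3/2}\psi'(\vartheta_i)\sin^2\vartheta_i+2(Sx^2)_i\,\rho_i^{-1/2}\psi''(\vartheta_i)\cos^2\vartheta_i\Big]+O(F+I),
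$$

$$
\mathcal V(\Phi)\le C\sum_i\rho_i(S\rho^2)_i\le C\sum_i\rho_i^3\le CF^2 .
$$

Since $\partial_p^2\rho^{3/2}\ge\frac34\rho^{-1/2}$, we have $\mathcal L\ln F\ge\frac32I/F-C$. In the stationary state $\ln F$ grows at the rate $\frac32\Lambda_N\le\frac32$. Hence $\mathbb E[I/F]\le C$. The identity $\mathbb E\,\mathcal L(\Phi/F)=0$ now gives $\mathbb E[\mathcal L\Phi/F]\le C$.

Let $\mathcal I$ be an arc of small length $\delta$.

- If $|\cos\vartheta|\ge c$ on $\mathcal I$, choose $\psi$ with $|\psi|+|\psi'|\le C$ and $\psi''\ge\delta^{-1}1_{\mathcal I}-C$. Since $2(Sx^2)_i\ge x_i^2$, we get $\mu(\mathcal I)\le C\delta$.
- If $\mathcal I$ is centered at $\pi/2$, choose a smoothed sawtooth with $-\psi'\ge\delta^{-1}1_{\mathcal I}-C$ and $|\psi|+|\psi'\cos\vartheta|+|\psi''\cos^2\vartheta|\le C$. Again $\mu(\mathcal I)\le C\delta$.

The two singularities of the integrand are uniformly separated. Summing over dyadic arcs around each proves the lemma. ∎

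From now on $d\le2$, and constants may depend on $\max(\alpha,d)$. Set

$$
Z_z=\sum_iG_{zi}^t(v_i),\qquad F_t=\sum_zZ_z^{3/4},\qquad Y(t)=\mathbb E\ln(F_t/F),\qquad k(t)=\sum_z(K^t_{z0})^{3/4}.
$$

For $t>0$ and $v\ne0$, every $Z_z$ is positive, because

$$
\langle p_z(t)^2\rangle\ge4\sum_iS_{zi}\int_0^t(x_i+sp_i)^2ds>0 .
$$

Thus $F_t$ is smooth, and $Y$ is finite and differentiable. Hölder's inequality and (12) give

$$
F_t\ge\sum_{z,i}(G_{zi}^t)^{3/4}(K_{zi}^t)^{1/4}\ge c\sum_{z,i}G^t_{zi}\,Q_i^{-1/4}\ge cF ,
$$

so $Y\ge-C$.

By (11), $\mathcal LZ_z=2Z_z+\partial_tZ_z$. Together with the lower bound in (10), this yields

$$
\mathcal L\ln F_t\le\tfrac32+\partial_t\ln F_t-\tfrac3{16}\,\frac{\mathcal N}{F_t},\qquad\mathcal N=\sum_{z,i}Z_z^{-5/4}(x_i\partial_pG_{zi}^t)^2 .
$$

The stationary average of the left side is $\frac32\Lambda_N$. Hence

$$
Y'\ge\tfrac3{16}\,\mathbb E[\mathcal N/F_t]-\tfrac32(1-\Lambda_N).\tag{17}
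$$

Another application of Hölder's inequality gives

$$
F_t\le\mathcal N^{1/5}\mathcal D^{4/5},\qquad\mathcal D=\sum_{z,i}(G_{zi}^t)^{5/4}\,|x_i\partial_pG^t_{zi}|^{-1/2}.\tag{18}
$$

To bound $\mathcal D$, note that $S/2\le S^2\le CS$ entrywise. The upper bound holds because one of two successive jumps covers at least half the total distance. Also $\mathbb 1\le2S$ entrywise, and $\Pr(n\le2)\le4\Pr(n=3)$ when $t\ge1$. For such $t$, the three kernels $K_l^t$ are therefore entrywise comparable.

It follows that $\partial_pG_{zi}^t=2(K_0^t)_{zi}(p_i+ux_i)$, where $u\in[0,C]$ depends on the sites only through $z-i$. Lemma 3 and (12) now give $\mathbb E[\mathcal D/F]\le Ck(t)$. By (18) and Jensen's inequality,

$$
\mathbb E[\mathcal N/F_t]\ge\mathbb E[(F_t/\mathcal D)^4]\ge c\,e^{4Y(t)}\,k(t)^{-4}.\tag{19}
$$

It remains to estimate $k$. For $t\ge3$, define $\ell$ by $\ell^d=t\ln t$, and put $\omega_z=(1+r_{z0}/\ell)^{d/2}$. Hölder's inequality gives

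$$
k^4\le\Big(\sum_zK_{z0}^t\,\omega_z\Big)^3\sum_z\omega_z^{-3},\qquad\sum_z\omega_z^{-3}\le C\ell^d .
$$

The walk $K^t$ makes at most $t$ jumps on average. Lift them symmetrically to $\mathbb Z^d$. Use the variance for jumps of length at most $\ell$, and the subadditivity of $s\mapsto s^{d/2}$ for the others. This gives

$$
\sum_zK^t_{z0}\,\omega_z\le C+Ct\sum_{\xi\in\mathbb Z^d\setminus0}|\xi|^{-2\alpha}\min\{(|\xi|/\ell)^2,(|\xi|/\ell)^{d/2}\}.
$$

At $\alpha=d$ the last sum is at most $C\ell^{-d}\ln(2\ell)\le C/t$. It decreases with $\alpha$, and it is jointly continuous in $(\alpha,t)$ for $\alpha>3d/4$. So for every $T$ there is $\alpha(T)<d$ such that

$$
k(t)^4\le Ct\ln t\qquad(3\le t\le T,\ \ \alpha>\alpha(T)),
$$

with $C$ independent of $T$. In this range, (17) and (19) become

$$
Y'\ge\frac{c\,e^{4Y}}{t\ln t}-\tfrac32(1-\Lambda_N).\tag{20}
$$

Suppose that $1-\Lambda_N\le c_0/(T\ln T)$, with $c_0$ a sufficiently small constant. Since $Y\ge-C$, the last term of (20) is then at most half of the first. Integrating $(e^{-4Y})'$ gives

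$$
C\ge e^{-4Y(3)}\ge2c\,(\ln\ln T-\ln\ln3).
$$

This is false for some $T$ depending only on $d$ and $\max(\alpha,d)$. For that $T$,

$$
1-\Lambda_N>\frac{c_0}{T\ln T}\qquad\text{for all }N .
$$

One value of $T$ serves all $\alpha\le d$, and we take $\alpha_+=\alpha(T)$ for that value. For $\alpha>d$ the condition $\alpha>\alpha(T)$ is automatic.

Finally, Lemma 2, (4) and (9) give $1-\Lambda_N=\mathbb E\,m\le8\Pi_N$. This completes the proof of Theorem 3.

## VI. Concluding remarks

Within the random matrix model, the exponents (1) admit no improvement. At weak coupling the prefactor can be reduced at most by the factor $\Lambda_*$, whatever the size and the correlations of an admissible ensemble.

The exponent $\kappa$ is linear on $d/2<\alpha<d$. Theorem 3 shows that in $d=1,2$ this interval nevertheless contains two regimes. Near its left end the Lyapunov vector is extended and the annealed value is exact. Near its right end the vector is localized and the annealed value is too large.

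We have not shown that a single critical $\alpha$ separates the two regimes, and we have no localization result for $d\ge3$. In Theorems 1 and 3 the coupling tends to zero at fixed $N$. It remains open whether $\Lambda_*$ can replace $1/10$ in the uniform bound of Theorem 2(a).

These results also bear on the deviations from (1) seen in simulations of the rotators [1,2]. If those deviations persist as $N\to\infty$, they cannot come from the interchange of average and logarithm. By Theorem 2(c), neither can they come from treating the entries of $\hat b$ as independent. Their origin would have to lie in replacing the actual motion by independent uniform angles, a step that discards long-lived resonances such as those studied in [17].
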